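# Learning the Expert Games: Rank-Optimal Regret in Nonstationary Zero-Sum Games without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Zhu showed that a sequence of unknown zero-sum games can be learned quickly when an oracle supplies $S$ expert games of which the true game is a linear combination. We ask whether a player can build such an ensemble herself, from bandit feedback, while an adaptive opponent decides what she gets to see.

For $n\times m$ games, she can once the episode length $T$ exceeds a polynomial in $n$ and $m$. We give a polynomial-time algorithm that is told neither the expert games nor their number. After polynomially many episodes, its average regret per episode is $O(\sqrt{ST\ln n})$ against every opponent. Up to the logarithm, this is the best rate available even with the oracle.

Some restriction on $m$ is necessary. With sufficiently many columns, and only two hidden games, an opponent can make every observed payoff a fair coin. The external regret is then $\Omega(\sqrt{nT})$ per episode forever, and the average saddle-point regret decays at best logarithmically in the number of episodes.

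## 1 INTRODUCTION

A game-theoretic analysis needs a model of the game, and someone has to construct that model. Pan and Zhu [1] study a player who meets a new zero-sum game in each of $K$ episodes of $T$ rounds. An oracle shows her $S$ *expert games*, and the true game is a linear combination of them. Their motivating example is a defender who enlarges her ensemble as she meets new attacks. Their theorem, however, takes the ensemble as given. They leave its adaptation during play, and meta-learning in games, as future work.

We remove the oracle. The expert games are hidden, and their weights may change arbitrarily between episodes. Restarting an adversarial bandit algorithm costs about $\sqrt{nT}$ per episode, where $n$ is the number of the player's actions. Even with the ensemble in hand, changing weights cost $\Omega(\sqrt{ST})$ per episode. The question is whether experience alone can replace $n$ by $S$.

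Without an opponent, this is representation learning in multi-task bandits. The opponent creates a new difficulty. Model errors matter at the scale $1/\sqrt T$, but one episode may measure an entry only to within $\sqrt{n/T}$. Evidence must therefore be pooled over episodes, far below the noise level. An opponent who sees the noise can choose his next action so as to cancel that evidence.

We prove three results.

1. **The ensemble can be learned efficiently.** For $T\ge \mathrm{poly}(n,m)$, a polynomial-time algorithm has regret $O\big(\sqrt{ST\ln n}\,(K+\mathrm{poly}(n,m)\,T)\big)$. It needs no diversity among the games, no gap condition and no knowledge of $S$ (Theorem 1).
2. **The learning period need only grow logarithmically with $T$.** A second algorithm finds a faithful ensemble in any library, at a cost logarithmic in the library's size (Theorem 2). Consequently, the minimax regret without an oracle is $K\sqrt{ST}$, up to a factor $O(\sqrt{\ln n})$, whenever $T$ and $K/\ln T$ exceed a polynomial in $n$ and $m$.
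3. **An opponent with enough actions can prevent learning.** This holds for $S=2$, even if his strategy is deterministic and known (Theorem 3).

Our polynomials have high degree. The results establish what is possible, and the parameters are not tuned for practice.

Section 2 states the problem and Section 3 discusses earlier work. Section 4 contains the algorithms, the theorems and the proofs of the upper bounds. Section 5 proves the lower bounds through a case study, and Section 6 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Non-stationary Games without Side Information

The learner is the row player and maximizes. She has $n\ge2$ actions and her opponent has $m$. At the start of episode $k\in[K]$, a matrix $M^{(k)}\in[0,1]^{n\times m}$ is fixed for $T$ rounds. It may depend on all earlier play and is not revealed.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c,C$ are positive absolute constants whose values may change.

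### 2.2 Parametric Assumption and Learning Protocol

#### 2.2.1 Hidden Expert Games

A *candidate* $U$ of size $s(U)\le n$ assigns to each column $j$ a subspace $V_j(U)\subseteq\mathbb R^n$ of dimension at most $s(U)$. An ensemble of expert games defines a candidate by taking the span of their $j$-th columns. We consider two settings, with $1\le S\le n$.

**Assumption 1 (hidden ensemble).** There are unknown, nonrandom subspaces $V_1^*,\dots,V_m^*$ of dimension at most $S$ such that column $j$ of every $M^{(k)}$ lies in $V_j^*$.

This holds whenever $M^{(k)}=\sum_{s=1}^S\theta^{(k)}_sM_s$ for fixed unknown matrices $M_s$ and arbitrary weights.

**Assumption 2 (library).** The learner has a finite library $\mathcal U$, with fixed sizes $s(U)$ and a prior $P_1$ of full support. At the start of each episode, every $U\in\mathcal U$ announces its subspaces, which may change between episodes. There is an unknown, nonrandom $U^*$ with $s(U^*)\le S$ such that column $j$ of $M^{(k)}$ is always within distance $(nT)^{-1/2}$ of $V_j(U^*)$.

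The oracle of [1] is a library with one member.

#### 2.2.2 Learning through Feedback

In round $t$, the learner chooses a mixed strategy $\mu_t$ and the opponent chooses a column $j_t$. He may know the game, $\mu_t$, and all past actions and payoffs. The learner draws $i_t\sim\mu_t$, then observes $j_t$ and a payoff $r_t\in[0,1]$. We use bounded payoffs in place of the sub-Gaussian noise of [1].

Let $\mathcal F_t$ contain everything determined before the draw of $i_t$, including the game and $j_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $u_t\in[0,1]^n$ be column $j_t$ of the current game. We assume $\mathbb E[r_t\mid\mathcal F_t,i_t]=u_t(i_t)$. The episode index is omitted when it is clear.

### 2.3 Performance Metric

As in [1], the *saddle-point regret* and the *external regret* are
$$
S\mathcal R=\mathbb E\sum_{k=1}^K\sum_{t=1}^T\big(\mathrm{val}(M^{(k)})-r^{(k)}_t\big),\qquad
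\mathcal R=\mathbb E\sum_{k=1}^K R_k,
$$
where $R_k=\max_i\sum_t\big(u^{(k)}_t(i)-r^{(k)}_t\big)$. A maximin strategy earns at least the value against each column, so $S\mathcal R\le\mathcal R$. Our upper bounds are for $\mathcal R$ and thus cover both notions.

## 3 RELATED WORK

### 3.1 Learning in Unknown Games

O'Donoghue, Lattimore and Osband [3] introduced this feedback model for a single game. Polylogarithmic regret is now known there [4, 5], with constants that depend on the game. The side information in [1, 6] is supplied from outside. Harris et al. [7] meta-learn across similar games with full-information feedback. Khodak et al. [8] allow bandit feedback, against an adversary who is oblivious within each task. Their multi-armed bounds improve when few arms are ever optimal, which low rank does not imply.

### 3.2 Learning a Shared Representation

Yang et al. [9] studied low-rank multi-task linear bandits under distributional or diversity assumptions. The closest work is that of Duong, Wang and Zhang [11], who removed task diversity for sequential tasks with a fixed ellipsoidal action set. Efficient algorithms for that line of work appear in [12]. These problems have no opponent reacting within a task.

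Hu et al. [10] allow adversarial action sets. For $K$ concurrent tasks of rank $S$ in dimension $d$, their leading term is $K\sqrt{dST}$, which retains the ambient dimension. To our knowledge, no earlier result learns a low-rank structure and removes the polynomial dependence on the ambient dimension against an opponent who reacts to payoffs.

### 3.3 Techniques Used

Our play within an episode combines the multi-rate Prod update [13], the optimistic estimators of [2, 14], and the idea of giving different arms different guarantees [15]. Estimating a squared error by a product of separate estimates is familiar from model selection [16]. The outer updates use the relaxation of online PCA [17], online gradient descent [18] and, as in [11], exponential weights over subspaces. The lower bound uses a posterior martingale in the spirit of Aumann and Maschler [19].

The main new ingredients are a fidelity test that survives the opponent's choice of when to stop, its linearization in the unknown ensemble, and the construction of Section 5.

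## 4 THEORETICAL ANALYSIS

Lemma 1 will bound the regret of an episode by the size and the misfit of the learner's candidates. Lemma 2 will show that the misfit can be measured almost without bias. An outer update then makes both small.

Let $B$ be the least positive integer with $B\ge2^{13}n^6m\,\big(\ln(12n^2mB)+2\big)$, and put
$$
T_0=2n^2mB,\qquad h=\lfloor T/T_0\rfloor,\qquad \rho=\frac1{2n^2},\qquad \Gamma=4n^3T_0 .
$$
Thus $T_0=O(n^8m^2\ln(nm))$. Unless stated otherwise, $T\ge T_0$, so that $T/h\le2T_0$.

### 4.1 Online Fidelity Test Construction

The algorithm keeps sets of *active* rows $[n]=A_1\supseteq A_2\supseteq\cdots$, with $\mu_t(i)\ge\rho$ on $A_t$. The other rows are *retired*. The vector $y_t=r_t\mathbf e_{i_t}/\mu_t(i_t)$ satisfies $\mathbb E_ty_t=u_t$. For a candidate $U$, let
$$
L_t(U)=V_{j_t}(U)+\mathrm{span}\{\mathbf 1\}+\mathrm{span}\{\mathbf e_l:l\notin A_t\},
$$
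and let $Q_t(U)$ be the Euclidean projection onto $L_t(U)^\perp$.

The rounds of an episode with the same pair $(A_t,j_t)$ form a *group*. There are at most $2nm$ groups, and $u_t$ and $Q_t(U)$ are constant on each. Cut each group into consecutive *blocks* of $h$ rounds, the last possibly shorter. Let $b(t)\ge1$ be the index, within its group, of the block containing $t$. Let $\bar y_t$ be the average of $y$ over the preceding block of that group, with $\bar y_t=0$ if $b(t)=1$.

Put $\omega_b=\min\{1,b/B\}$. For a stopping time $\tau(U)\le T$, meaning $\{t\le\tau(U)\}\in\mathcal F_t$, define
$$
\lambda_t(U)=\omega_{b(t)-1}Q_t(U)\bar y_t,\qquad Y(U)=\sum_{t\le\tau(U)}\langle\lambda_t(U),y_t\rangle,
$$
$$
D(U)=\sum_{t\le\tau(U)}\omega_{b(t)-1}\|Q_t(U)u_t\|^2 .
$$
The observable score $Y$ estimates the unobservable misfit $D$.

The opponent can bias $Y$ by abandoning a column after seeing its noise. Short blocks confine this bias to the end of a group. The slowly rising weights $\omega_b$ keep him from collecting a large bias from short groups.

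### 4.2 The Ensemble Learning Algorithm

A candidate is *trusted* in round $t$ if $b(t)>B$ and $t\le\tau(U)$. Set $W_t(U)=L_t(U)$ if $U$ is trusted, and $W_t(U)=\mathbb R^n$ otherwise.

Let $\Pi_t^U$ be the orthogonal projection onto $W_t(U)$ for the inner product $\langle v,v'\rangle_{\mu_t}=\sum_i\mu_t(i)v(i)v'(i)$, and let
$$
\kappa_t^U(i)=\max\{v(i)^2:\ v\in W_t(U),\ \|v\|_{\mu_t}=1\}.
$$

> **Algorithm 1 (one episode).** The input is a distribution $P$ on finitely many candidates, with their stopping rules. Set
> $$\sigma=1+\sum_UP(U)s(U),\qquad \eta=\sqrt{\frac{\ln n}{\sigma T}},\qquad w_0=(2n^3)^{-n},$$
> and give every row weight $w(i)=1$. In round $t$:
>
> 1. Set $(\eta_t(i),\rho_t(i))=(\eta,\rho)$ for active rows and $(\eta/n,\,100\eta/n)$ for retired rows.
> 2. Set $p_t(i)\propto\eta_t(i)w(i)$ and $\mu_t=\big(1-\sum_i\rho_t(i)\big)p_t+\rho_t$. Play $i_t\sim\mu_t$ and observe $j_t,r_t$.
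> 3. Let $\Pi_t$ and $\kappa_t$ be the $P$-averages of $\Pi_t^U$ and $\kappa_t^U$. Put $\hat u_t=\Pi_ty_t$, $o_t(i)=25\eta_t(i)\kappa_t(i)$, and
> $$g_t(i)=\hat u_t(i)+o_t(i)-\langle p_t,\hat u_t+o_t\rangle.$$
> 4. Multiply each $w(i)$ by $1+\eta_t(i)g_t(i)$. Retire every active row whose weight is now below $w_0$, and reset its weight to $1$.

Between episodes, we use one of two rules.

**Gradient rule (Assumption 1).** Keep symmetric matrices $N=(N_1,\dots,N_m)$ with $0\preceq N_j\preceq I$, initially zero. Run Algorithm 1 with a single candidate and $\tau=T$. Its subspace $V_j$ is spanned by the eigenvectors of $N_j$ with eigenvalue above $1/2$, and its size is $\max_j\dim V_j$.

Since $\lambda_t\perp V_{j_t}$, there is a unique $x_t\perp V_{j_t}$ with $(I-N_{j_t})x_t=\lambda_t$. It satisfies $\|x_t\|\le2\|\lambda_t\|$. After episode $k$, take one projected subgradient step, of size $\beta'=(100n^2T\Gamma)^{-1}$, on the convex function
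$$
F_k(X)=\sum_{t}\langle x_t,(I-X_{j_t})y_t\rangle+\frac1n\max_j\operatorname{tr}X_j .
$$

**Library rule (Assumption 2).** Put $\beta=(40n^3\Gamma)^{-1}$. Let $\tau(U)$ be the first $t$ with $\big|\sum_{t'\le t}\langle\lambda_{t'}(U),y_{t'}\rangle\big|>1/(32\beta)$, or $T$ if there is none. Run Algorithm 1 with $P_k$, then set
$$
P_{k+1}(U)\propto P_k(U)e^{-\beta\ell_k(U)},\qquad \ell_k(U)=Y_k(U)+s(U)/n .
$$

Neither rule uses $S$ or $K$.

### 4.3 Main Results

**Theorem 1.** *Under Assumption 1 and for $T\ge T_0$, the gradient rule runs in polynomial time and, against every opponent, satisfies*
$$
\mathcal R\le C\sqrt{ST\ln n}\,\big(K+n^6m\,T_0\,T\big).
$$

**Theorem 2.** *Under Assumption 2 and for $T\ge T_0$, the library rule satisfies, against every opponent,*
$$
\mathcal R\le C\sqrt{ST\ln n}\,\Big(K+\frac{n^7T_0}{S}\ln\frac1{P_1(U^*)}\Big).
$$

**Corollary 1.** *Under Assumption 1 and for $T\ge T_0$, a learner who knows only $n,m,T$ can guarantee*
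$$
\mathcal R\le C\sqrt{ST\ln n}\,\big(K+n^8m\,T_0\ln T\big).
$$

The lower bounds do not assume $T\ge T_0$.

**Theorem 3.** *For every learner, each of the following holds on some instance satisfying Assumption 1.*

*(a) If $2\le S\le\min\{n,T\}$, then $S\mathcal R\ge cK\sqrt{ST}$, even when the expert games are revealed.*

*(b) If $S=2$, $T\ge n$ and $m\ge(35\sqrt{T/n})^n$, then $\mathcal R\ge K\sqrt{nT}/816$, however large $K$ is.*

*(c) If the conditions of (b) hold and $a=\lceil32\ln(48K)\rceil<n$, then $S\mathcal R\ge K\sqrt{nT}/(816\,a)$.*

*Parts (b) and (c) hold even if the learner is given a library containing the true ensemble, of size $n$ and at most $2^n$ respectively.*

**Remark 1.** If the ensemble is revealed, the learner can trust it in every round. Lemma 1 then gives $\mathcal R\le CK\sqrt{ST\ln n}$ for every $m$, provided $T\ge4\cdot10^4n^4\ln n$. The additional regret in (b) and (c) is therefore the price of not knowing the ensemble.

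### 4.4 Regret Analysis

#### 4.4.1 Technical Lemmas

Both lemmas concern one episode, and their expectations are conditional on its start. Note that $T\ge T_0$ implies $\eta\le\rho/100$.

Let $s_t$ be the $P$-average of the quantity equal to $s(U)+1$ for trusted candidates and to $n$ for the others. Let $d_t^2$ be the $P$-average of $\mathrm{dist}(u_t,W_t(U))^2$.

**Lemma 1 (regret of an episode).** *Suppose $\eta\le\rho/100$, and let trust be decided by any $\mathcal F_t$-measurable rule. Then*
$$
\mathbb ER_k\le\frac{C\ln n}{\eta}+C\eta\,\mathbb E\sum_ts_t+\frac1\eta\,\mathbb E\sum_td_t^2 .
$$

*Proof.* We drop the index $t$ where possible. Since $\sum_i\rho_t(i)\le1/2$, we have $p\le2\mu$. Also $\eta_t(i)\le\rho_t(i)/100$ for every row.

*Step 1: the estimator.* Fix $U$ and a $\mu$-orthonormal basis $(v_a)$ of $W_t(U)$. Put $\Phi(i,l)=\sum_av_a(i)v_a(l)$. Then $\kappa^U(i)=\Phi(i,i)$, $(\Pi^Uy)(i)=r_t\Phi(i,i_t)$, and
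$$
1\le\kappa^U(i)\le\frac1{\mu(i)},\qquad
\sum_l\mu(l)\Phi(i,l)^2=\kappa^U(i),\qquad
\sum_i\mu(i)\kappa^U(i)=\dim W_t(U).
$$
The first inequality uses $\mathbf 1\in W_t(U)$.

If $l$ is retired, then $\mathbf e_l\in W_t(U)$, so $\Phi(i,l)=\mathbb 1\{i=l\}/\mu(l)$. If $i$ and $l$ are active, then $|\Phi(i,l)|\le1/\rho$ by Cauchy–Schwarz. Averaging over $U$ gives
$$
|\hat u(i)|\le1/\rho_t(i),\qquad|\langle p,\hat u\rangle|\le1/\rho,\qquad0\le o(i)\le1/4 .
$$
Hence $|\eta_t(i)g(i)|\le1/2$. The trace identity gives $\sum_{i\in A_t}\mu(i)\kappa(i)\le s_t$, so
$$
\langle\mu,o\rangle\le25\eta(s_t+1)\le50\eta s_t. \tag{1}
$$

By Jensen's inequality, $\mathbb E_t\hat u(i)^2\le\kappa(i)$. Self-adjointness gives $\langle p,\Pi^Uy\rangle=r_t\,(\Pi^U(p/\mu))(i_t)$, so $\mathbb E_t\langle p,\hat u\rangle^2\le\|p/\mu\|_\mu^2\le2$. Therefore
$$
\mathbb E_tg(i)^2\le3(\kappa(i)+2+1)\le12\kappa(i). \tag{2}
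$$
For a retired row, $\mathbb E_t\hat u(i)=u(i)\ge0$, and thus $\mathbb E_tg(i)\ge-3$.

*Step 2: one round.* Let $v$ be the Euclidean nearest point to $u$ in $W_t(U)$. For an active row,
$$
(u-\Pi^Uu)(i)\le\|u-v\|+\sqrt{\kappa^U(i)}\,\|u-v\|_\mu\le\eta\kappa^U(i)+\frac{\|u-v\|^2}{\eta}.
$$
For a retired row, the left side is zero.

We have $\langle\mu,\Pi u\rangle=\langle\mu,u\rangle$ because $\mathbf 1\in W_t(U)$. We also have $\langle\mu,g\rangle=\langle\rho_t,g\rangle$ because $\langle p,g\rangle=0$. Together these give the identity
$$
u(i)-\langle\mu,u\rangle=\mathbb E_tg(i)-o(i)+(u-\Pi u)(i)+\langle\mu,o\rangle-\langle\rho_t,\mathbb E_tg\rangle .
$$
Put $\gamma_t(i)=\mathbb E_tg_t(i)-24\eta_t(i)\kappa_t(i)$. Using the bias bound, (1), and $\mathbb E_tg(l)\ge-3$ for retired $l$, we obtain
$$
u_t(i)-\langle\mu_t,u_t\rangle\le\gamma_t(i)+\frac{d_t^2}\eta+350\eta s_t-\rho\sum_{l\in A_t}\mathbb E_tg_t(l). \tag{3}
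$$

*Step 3: the weights.* The multiplicative update preserves the total weight, since $\langle p,g\rangle=0$. Each reset adds at most one. Hence no weight exceeds $2n$.

Let $w'(i)=\prod_{t:\,i\in A_t}(1+\eta g_t(i))$. Then $w'(i)\ge w_0/2$, and $w'(i)<w_0$ if row $i$ is ever retired. Since $\ln(1+x)\le x$,
$$
-\rho\sum_t\sum_{l\in A_t}g_t(l)\le\frac{\rho n}{\eta}\ln\frac2{w_0}\le\frac{C\ln n}\eta. \tag{4}
$$

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. By (2), each factor $e^{\eta_t(i)\gamma_t(i)}/(1+\eta_t(i)g_t(i))$ thus has conditional mean at most one. Let $X_i$ and $X_i'$ be the products of these factors over the rounds in which $i$ is active and retired, respectively. Both have mean at most one.

If $i$ is never retired, then $\eta\sum_t\gamma_t(i)\le\ln X_i+\ln(2n)$. Otherwise,
$$
\eta\sum_t\gamma_t(i)\le\ln X_i+\ln w_0+n\big(\ln X_i'+\ln(2n)\big).
$$
Now use $\ln X_i\le\ln n+X_i/n$ and $\ln X_i'\le2\ln n+X_i'/n^2$. By the choice of $w_0$, both cases give
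$$
\eta\max_i\sum_t\gamma_t(i)\le\ln(2n^2)+\frac1n\sum_i(X_i+X_i'). \tag{5}
$$
Sum (3) over $t$, maximize over $i$, and take expectations. Inequalities (4) and (5) complete the proof. ∎

The next proof uses the inequality of Pinelis [20, Theorem 3.5]. If a Euclidean martingale starts at zero and has $h$ increments of norm at most $z$, then its largest squared norm exceeds $x$ with probability at most $2e^{-x/(2hz^2)}$.

**Lemma 2 (the score measures misfit).** *Fix a candidate and a stopping time $\tau$. Against every opponent, $Y=D+Z+\Delta$, where*
$$
\mathbb EZ=0,\qquad\mathbb EZ^2\le16n^2(\mathbb ED+\Gamma),\qquad|\Delta|\le D/4+\xi,
$$
*and $\xi\ge0$ satisfies $\mathbb E\xi^2\le n^{-2}$. Moreover,*
$$
\mathbb E\sum_{t\le\tau}\|\lambda_t\|^2\le2(\mathbb ED+\Gamma). \tag{6}
$$

*Proof.* Let $\zeta_t$ equal $y_t-u_t$ on $A_t$ and zero elsewhere. Then $\mathbb E_t\zeta_t=0$ and $\|\zeta_t\|\le2/\rho=4n^2$. For $\mathcal F_t$-measurable $v$, we have $\mathbb E_t\langle v,\zeta_t\rangle^2\le\|v\|^2/\rho$. The block containing round $t$ is $\mathcal F_t$-measurable, so the partial sums of $\zeta_t$ along any block form a martingale.

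*Step 1: decomposition.* Consider only the rounds $t\le\tau$, and fix a group. Write $Q$ for its projection and $q=Qu_t$. Let block $b$ have $h_b$ rounds and noise sum $E_b$. This group contributes
$$
D_g=\|q\|^2\sum_{b\ge1}\omega_bh_{b+1}
$$
to $D$. For $t$ in block $b+1$, we have $\lambda_t=\omega_b(q+QE_b/h)$, and so
$$
\langle\lambda_t,y_t\rangle=\omega_b\|q\|^2+\langle\lambda_t,\zeta_t\rangle+\frac{\omega_b}h\langle q,E_b\rangle .
$$
Thus $Y=D+Z+\sum_g\Delta_g$, where
$$
Z=\sum_{t\le\tau}\big\langle\lambda_t+\mathbb 1\{b(t)\ge3\}\,\omega_{b(t)}Q_tu_t,\ \zeta_t\big\rangle,
$$
$$
\Delta_g=\sum_{b\ge1}\omega_b\Big(\frac{h_{b+1}}h-\mathbb 1\{b\ge3\}\Big)\langle q,E_b\rangle .
$$

*Step 2: the martingale.* By orthogonality of martingale increments, the sum of $\|E_b\|^2$ over all blocks of all groups has mean at most $Tn/\rho\le h\Gamma$. On block $b+1$,
$$
\|\lambda_t\|^2\le2\omega_b\|q\|^2+2\|E_b\|^2/h^2 .
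$$
Summing proves (6).

The variable $Z$ is a sum of martingale differences. Since $\omega_b^2\le2\omega_{b-1}$ for $b\ge2$,
$$
\mathbb EZ^2\le\rho^{-1}\big(4(\mathbb ED+\Gamma)+4\,\mathbb ED\big)\le16n^2(\mathbb ED+\Gamma).
$$

*Step 3: the stopping bias.* Let $\Xi$ be the largest norm of a partial sum of $\zeta_t$ along any block of the episode. Let $\bar b$ be the last nonempty block of the group. Only the terms $b\in\{1,2,\bar b-1,\bar b\}$ of $\Delta_g$ can be nonzero.

For $b\le2$ we have $\omega_b\le2/B$, so the term has absolute value at most
$$
\frac{\omega_bh_{b+1}}h\|q\|\,\Xi\le\Xi\sqrt{\frac{2D_g}{Bh}} .
$$
The other two terms occur only if $\bar b\ge3$, and each has absolute value at most $\omega_{\bar b}\|q\|\Xi$. In that case,
$$
D_g\ge h\|q\|^2\sum_{b\le\bar b-2}\omega_b\ge\frac{Bh}2\|q\|^2\omega_{\bar b-2}^2\ge\frac{Bh}{18}\|q\|^2\omega_{\bar b}^2 .
$$
Adding the four terms gives
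$$
|\Delta_g|\le8\,\Xi\sqrt{\frac{2D_g}{Bh}}\le\frac{D_g}4+\frac{128\,\Xi^2}{Bh}.
$$
We may therefore take $\xi=256nm\,\Xi^2/(Bh)$.

There are at most $T/h+2nm\le3T_0$ blocks. Number them in the order in which they start. Pinelis's inequality and a union bound give $\Pr(\Xi^2>x)\le6T_0e^{-x/(32hn^4)}$. Hence $(\mathbb E\Xi^4)^{1/2}\le32hn^4(\ln(6T_0)+2)$. The definition of $B$ now yields $\mathbb E\xi^2\le n^{-2}$. ∎

#### 4.4.2 The Proof of Main Results

In episode $k$, let $\bar D_k$ be the $P$-average of $D(U)$, and let $f_k$ be the $P$-mass of candidates with $\tau(U)<T$. At most $2nmBh\le T/n$ rounds have $b(t)\le B$, and trusted rounds have weight one in $D$. Therefore
$$
\sum_ts_t\le2\sigma_kT+nTf_k,\qquad\sum_td_t^2\le\bar D_k .
$$
Lemma 1 gives
$$
\mathbb ER_k\le C\sqrt{T\ln n}\;\mathbb E\big[\sqrt{\sigma_k}(1+\bar D_k)+nf_k\big].
$$
We have both $\sqrt{\sigma_k}\le(S+\sigma_k)/\sqrt S$ and $\sqrt{\sigma_k}\le2n/\sqrt S$. Hence, for either rule,
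$$
\mathcal R\le C\sqrt{\frac{T\ln n}S}\;\sum_{k=1}^K\mathbb E\big[S+\sigma_k+n\bar D_k+n^2f_k\big]. \tag{7}
$$

**Proof of Theorem 1.** Here $f_k=0$ and $\bar D_k=D_k$. Let $N_j^*$ be the Euclidean projector onto $V_j^*$, so that $\|N^*\|^2\le mS$. The vector $x_t$ is $\mathcal F_t$-measurable, and $(I-N^*_{j_t})u_t=0$. Thus
$$
\mathbb EF_k(N^*)\le S/n .
$$
At the current point $N^{(k)}$, the first part of $F_k$ equals the score $Y_k$. Also $\dim V_j\le2\operatorname{tr}N_j$. By Lemma 2,
$$
\mathbb EF_k(N^{(k)})\ge\frac34\mathbb ED_k-\frac1n+\frac{\mathbb E\sigma_k-1}{2n}.
$$

We next bound the subgradient $\nabla_k$. Up to sign and symmetrization, it has three parts.

- The martingale terms $x_t(y_t-u_t)^\top$. Every $\mu_t(i)\ge1/T$, so $\mathbb E_t\|y_t-u_t\|^2\le nT$. This part has mean squared norm at most $nT\,\mathbb E\sum_t\|x_t\|^2$.
- The terms $x_tu_t^\top$. Cauchy–Schwarz gives the same bound.
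- The subgradient of the trace penalty, whose norm is at most one.

With (6) and $\|x_t\|\le2\|\lambda_t\|$, we get $\mathbb E\|\nabla_k\|^2\le50nT(\mathbb ED_k+\Gamma)$. Hence
$$
\frac{\beta'}2\,\mathbb E\|\nabla_k\|^2\le\frac14\mathbb ED_k+\frac1{4n}.
$$
Projected subgradient descent started at zero satisfies, on every sample path [18],
$$
\sum_k\big(F_k(N^{(k)})-F_k(N^*)\big)\le\frac{\|N^*\|^2}{2\beta'}+\frac{\beta'}2\sum_k\|\nabla_k\|^2 .
$$
Take expectations, substitute the bounds above, and multiply by $2n$. This gives
$$
\sum_k\mathbb E[nD_k+\sigma_k]\le6KS+400\,n^6mS\,T_0T .
$$
Inequality (7) proves the regret bound. The running time is treated in Section 4.5. ∎

**Proof of Theorem 2.** Fix an episode and a candidate, and condition on the start of the episode. Each increment of the score has absolute value at most $\rho^{-2}\le1/(32\beta)$. The stopping rule therefore ensures $\beta|Y|\le1/16$. By Lemma 2,
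$$
\beta Y^2\le\beta|Y|\Big(\frac54D+|Z|+\xi\Big)\le\frac5{64}D+\frac\beta2Y^2+\beta(Z^2+\xi^2).
$$
Rearranging and using the value of $\beta$ gives
$$
\beta\,\mathbb EY^2\le\frac14\mathbb ED+\frac1n. \tag{8}
$$
By Markov's inequality, $\Pr(\tau<T)\le1024\beta(\mathbb ED+1)$. Averaging over candidates gives
$$
n^2\,\mathbb Ef_k\le\mathbb E\bar D_k+1. \tag{9}
$$

Since $\beta\ell_k^2\le2\beta Y^2+2\beta$, Lemma 2 and (8) give
$$
\mathbb E\big[\ell_k(U)-\beta\ell_k(U)^2\big]\ge\frac14\mathbb ED(U)+\frac{s(U)-4}n .
$$
For $U^*$, Assumption 2 gives $D\le1/n$. Lemma 2 then gives $\mathbb E\ell_k(U^*)\le(S+3)/n$.

We have $|\beta\ell_k|\le1$, and $e^{-x}\le1-x+x^2$ on $[-1,1]$. Telescoping the normalizing constants of the update yields
$$
\sum_k\sum_UP_k(U)\big(\ell_k(U)-\beta\ell_k(U)^2\big)\le\sum_k\ell_k(U^*)+\frac1\beta\ln\frac1{P_1(U^*)} .
$$
The distribution $P_k$ is fixed before episode $k$. Taking expectations therefore gives
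$$
\sum_k\mathbb E\Big[\frac n4\bar D_k+\sigma_k\Big]\le9KS+160\,n^7T_0\ln\frac1{P_1(U^*)} .
$$
Combine this with (7) and (9). ∎

**Proof of Corollary 1.** For each $s\in[n]$, form all candidates whose subspaces are each spanned by $s$ vectors with entries in $(n^2T)^{-1}\mathbb Z\cap[-1,1]$. There are at most $(2n^2T+1)^{nms}$ of them. Spread prior mass $1/n$ uniformly over each such class.

Round an orthonormal basis of each $V_j^*$ to the grid. A column has norm at most $\sqrt n$, so its distance from the rounded span is at most $n^{3/2}/(n^2T)\le(nT)^{-1/2}$. Assumption 2 thus holds with $\ln(1/P_1(U^*))\le CnmS\ln T$. Apply Theorem 2. ∎

### 4.5 Computational Issue

Under the gradient rule, a round takes $O(n^3)$ arithmetic operations. The update between episodes takes $m$ symmetric eigendecompositions, since projecting onto $\{0\preceq X\preceq I\}$ amounts to clipping eigenvalues. The library rule takes time proportional to $|\mathcal U|$, so Corollary 1 is a statistical statement only.

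Minimizing the misfit on active rows directly would be a nonconvex matrix completion problem. The function $F_k$ avoids this: its affine part equals the score at the current ensemble and has mean zero at the true one.

## 5 CASE STUDY

We now prove Theorem 3. In the honeypot language of [1], the defender places a decoy on one of $n$ nodes. The attacker keeps a record of her wins and losses at each node, and his action is that record.

### 5.1 Set Up

Let $T\ge n$, fix an integer $1\le a<n$, and put
$$
H=\lceil16\sqrt{T/n}\rceil\le17\sqrt{T/n},\qquad\varepsilon=\frac1{2aH}.
$$
The columns are the vectors $x\in\{-H,\dots,H\}^n$. There are at most $(35\sqrt{T/n})^n$ of them, and any further columns are duplicates. Row $i$ is *frozen* in $x$ if $|x_i|=H$.

For a hidden set $J\subseteq[n]$ of size $a$, put $\psi(x)=\varepsilon\sum_{i\in J}x_i\in[-\frac12,\frac12]$. For $\theta\in\{-1,1\}$, define
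$$
M^{J,\theta}(i,x)=\frac12+\frac{\varepsilon\theta}{2(1+\theta\psi(x))}\,\mathbb 1\{i\in J,\ |x_i|<H\}.
$$
All entries lie in $[\frac12-\varepsilon,\frac12+\varepsilon]$, and payoffs are Bernoulli. The set $J$ is fixed, and each episode draws an independent uniform $\theta$. Only two games ever occur, so $S=2$. The possible sets $J$ form a library of size $\binom na$.

The opponent starts each episode at $x=0$. After a round in which an unfrozen row $i$ earns $r_t$, he adds $2r_t-1$ to $x_i$. He needs no knowledge of $J$ or $\theta$.

### 5.2 Methodology and Results

**Lemma 3.** *For every $J$ and every learner, each payoff is a fair coin given her history and her action. Given her history, the current sign equals $\theta$ with probability $(1+\theta\psi(x))/2$, where $x$ is the current record.*

*Proof.* The formula holds at the start of an episode. Columns are functions of the history and reveal nothing further. If the chosen row is frozen or outside $J$, the payoff is a fair coin independent of $\theta$, and $\psi$ does not change.

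Otherwise, the joint conditional probability of $\theta$ and $z=2r_t-1$ is
$$
\frac{1+\theta\psi}2\cdot\frac12\Big(1+\frac{z\varepsilon\theta}{1+\theta\psi}\Big)=\frac12\cdot\frac{1+\theta(\psi+z\varepsilon)}2 .
$$
The new value of $\psi$ is $\psi+z\varepsilon$, which completes the induction. ∎

The law of everything the learner sees is thus the same for all $J$, over any number of episodes.

**Lemma 4.** *Under this law, the set $G$ of rows frozen at the end of an episode satisfies $\mathbb E|G|\le n/8$ and $\Pr(|G|>n/4)\le e^{-n/32}$.*

*Proof.* Generate the payoffs of each row from its own simple random walk. At most $16T/H^2\le n/16$ rows are played more than $H^2/16$ times. Any other frozen row has a walk that reaches $\pm H$ within $H^2/16$ steps. These hitting events are independent, and Kolmogorov's inequality bounds the probability of each by $1/16$. This gives the mean. By Hoeffding's inequality [21], more than $3n/16$ of them occur with probability at most $e^{-n/32}$. ∎

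**Proof of Theorem 3.**

(a) Partition the rows into $S$ nonempty classes. Let expert game $s$ equal one on the rows of class $s$ and zero elsewhere. Each episode can then be any $S$-armed Bernoulli bandit. With a uniformly random best arm and a suitable gap, every policy has expected pseudo-regret at least $c\sqrt{ST}$ [2, proof of Theorem 5.1]. Draw the best arm independently in each episode.

(b) Take $a=1$ and draw $J$ uniformly. By Lemma 3, the learner earns $T/2$ per episode in expectation. Any row outside $J$ also earns $T/2$. If $\theta=1$ and the row in $J$ is never frozen, that row earns at least $T/2+\varepsilon T/3$.

The set $G$ is independent of $J$, so by Lemma 4 the row stays unfrozen with probability at least $1/2$. Given $J$ and the history, $\theta=1$ has probability at least $1/4$. Averaged over $J$, the regret is therefore at least
$$
\frac{K\varepsilon T}{24}=\frac{KT}{48H}\ge\frac{K\sqrt{nT}}{816}.
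$$
Some fixed $J$ attains this bound.

(c) Take $a$ as in the statement and draw $J$ uniformly. Call a column *bad* if more than half of $J$ is frozen in it. In both games, replace every entry of each bad column by $\frac12+\varepsilon$.

A row outside $J$ guarantees $1/2$. When $\theta=1$, the uniform strategy on $J$ guarantees $1/2+\varepsilon/6$ against every column. The expected value of the game is thus at least $1/2+\varepsilon/12$.

Until the first bad column is played, the process is the one in Lemma 3. In that process, $G$ is independent of $J$. If $|G|\le n/4$, Hoeffding's inequality for sampling without replacement [21] gives $\Pr(|G\cap J|>a/2\mid G)\le e^{-a/8}$. So a bad column appears during the $K$ episodes with probability at most
$$
K\big(e^{-n/32}+e^{-a/8}\big)\le2Ke^{-a/32}\le\frac1{24}.
$$
The learner's conditional mean payoff is $1/2$ before that time and at most $1/2+\varepsilon$ afterwards. Averaged over $J$, we obtain
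$$
S\mathcal R\ge KT\varepsilon\Big(\frac1{12}-\frac1{24}\Big)\ge\frac{K\sqrt{nT}}{816\,a}.
$$
Again, some fixed $J$ attains the bound. ∎

**Remark 2.** In (b), give row $i$ the feature vector $\big(M^{J,\theta}(i,x)-\frac12\big)_{J,\theta}\in\mathbb R^{2n}$ and the reward $r_t-\frac12$. This is a rank-two multi-task linear bandit in dimension $d=2n$. The proof is unchanged if the tasks are played concurrently. The leading term $K\sqrt{dT}$ of Hu et al. [10] is therefore tight at rank two, as they conjectured, when action sets may depend on past rewards.

## 6 CONCLUSIONS AND FUTURE WORKS

### 6.1 Conclusions

When episodes are long compared with the size of the game, a player can construct her own expert games while under attack. After polynomially many episodes, and in polynomial time, she attains the worst-case rate of a player who was given them, up to a factor $O(\sqrt{\ln n})$. When the opponent has enough actions to encode his record of play, he can hide the ensemble completely. Expert knowledge then has a value that experience cannot replace.

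### 6.2 Future Works

For fixed $n$, our upper bounds cover $m$ up to about $\sqrt T$, while the impossibility result starts at about $T^{n/2}$. We leave the intermediate range open. It is also open how far the polynomials in $n$ and $m$ can be reduced, and whether the shorter learning period of Corollary 1 can be achieved in polynomial time.
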